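# A Short Proof of Linear Convergence for Distributed Economic Dispatch under Compressed Communication

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chen, Wang, Peng, and Liu proposed a compressed distributed algorithm for economic dispatch and stated that it converges linearly at any compression rate when its gains are suitably small. This paper gives a short, self-contained proof of their theorem. The setting is theirs: quadratic costs in scalar power outputs, capacity limits with at least one unit unsaturated at the optimum, and two aperiodic directed networks with a common root. The network constants are measured in the customary normalized norms. The proof applies one dissipation inequality to both communication channels and adds an exact identity for a scalar monotone iteration. It yields the stated rate, with a prefactor depending on the initial state, on a parameter region containing the original one. It also avoids a global strong-monotonicity estimate, used in the original argument, that fails under capacity limits.**

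***Index Terms*—Economic dispatch, compressed communication, directed networks, linear convergence, dissipation inequality.**

## I. Introduction

Economic dispatch (ED) divides a demand among generating units at least cost. In the consensus-based approach [2], each unit keeps a local price and a local estimate of the power mismatch, and exchanges both with its neighbors. This is closely related to push-pull gradient tracking [3] on the dual problem [4]. Communication can be reduced by transmitting only a compressed difference between a variable and a running estimate of it [5], [6]. Chen, Wang, Peng, and Liu [1] combined these ideas. Their Theorem 1 gives an explicit linear rate for every compression rate.

Convergence of such methods is commonly proved through a system of coupled inequalities. The proof in [1] bounds five errors in terms of one another and finds a positive test vector for the resulting $5\times5$ matrix. Song *et al.* [7] use a matrix of the same size for strongly convex costs and unbiased compressors. Liao, Li, and Pu [8] combine four inequalities with a descent lemma under the Polyak–Łojasiewicz condition. Other routes include small-gain arguments [9], time-scale separation [10], and Lyapunov functions with several components [11].

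Capacity limits add a difficulty. They make the dual gradient bounded, so neither strong convexity nor the Polyak–Łojasiewicz condition holds globally. For the uncompressed method, Zhang, You, and Cai [4] prove convergence with local constraints, but give rates only without them. In [1], the limits are handled by a global slope estimate that does not hold (see Remark 2).

Two questions therefore arise. *1) Can the coupled system of inequalities be dispensed with? 2) Does the stated rate survive saturation?* Under Assumptions 1 and 2 below, and with the norms specified in Remark 1, both answers are affirmative. The contributions are as follows.

1) The price and the mismatch estimate obey the same compressed consensus recursion. One inequality for that recursion (Lemma 3), used twice, controls all four network errors.
2) The average price is a scalar, so a short step toward the optimum reduces the distance by exactly the step length (Lemma 2). This replaces strong convexity and gives a Lyapunov inequality that is valid through saturation (Theorem 1).
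3) The resulting conditions contain those of [1] and give the same rate formula (Corollary 1). For $N\ge2$ units, the admissible step size is larger by a factor of at least $N/2$ times the ratio of the extreme cost curvatures.

Several ingredients come from earlier work. Adding the consensus and compression errors in one potential goes back to [5], and a similar recursion for the compression error underlies [12]. Treating the tracker as an input to the network errors follows [7], [8]. Adding storage functions across an interconnection is the method of Willems [13]. The contribution here is to combine these, in unsquared norms, with the scalar identity.

*Notation:* $\|\cdot\|$ is the Euclidean norm or the operator norm it induces, $\rho(\cdot)$ is the spectral radius, and $\mathbf 1$ is the all-ones vector.

## II. Problem Formulation and Preliminaries

### A. Graph Theory

There are $N\ge2$ agents and two nonnegative $N\times N$ matrices with $W^a\mathbf 1=\mathbf 1$ and $\mathbf 1^TW^b=\mathbf 1^T$. The graph of a matrix $W$ has an edge from $j$ to $i$ when $w_{ij}>0$. A root is a node from which every node can be reached.

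*Assumption 1:* The graphs of $W^a$ and $(W^b)^T$ have a common root $j$. They are aperiodic, in the sense that column $j$ of the $n$-th power of each of these two matrices is positive for some $n$.

Aperiodicity is automatic, with $n=N$, when the self-weights are positive. It is implicit in [1], whose contraction factors $\tau_a,\tau_b<1$ cannot exist without it.

### B. Optimization Problem

Given $a_i>0$ and demands $p_i^d$, the ED problem is

$$
\min\ \sum_{i=1}^N (a_ip_i^2+b_ip_i+c_i)\quad\text{s.t.}\quad \sum_i p_i=\sum_i p_i^d,\quad p_i^{\min}\le p_i\le p_i^{\max}. \tag{1}
$$

At price $x$, unit $i$ supplies $p_i(x)$, the projection of $(x-b_i)/(2a_i)$ onto $[p_i^{\min},p_i^{\max}]$. Let $\underline\gamma$ and $\bar\gamma$ be the smallest and largest of the numbers $1/(2a_i)$. Each $p_i(\cdot)$ is nondecreasing and $\bar\gamma$-Lipschitz. The excess supply is

$$
G(x)=\sum_i\big(p_i(x)-p_i^d\big).
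$$

*Assumption 2:* There is a price $\lambda^\star$ with $G(\lambda^\star)=0$ at which some unit lies strictly between its limits.

This is the standing assumption $\mathcal D_2\neq\emptyset$ of [1]. Fix $r>0$ such that this unit is unsaturated on $(\lambda^\star-r,\lambda^\star+r)$. The outputs $p_i^\star=p_i(\lambda^\star)$ are feasible and minimize the Lagrangian at $\lambda^\star$, so they solve (1).

### C. Compression Mechanism

The compressor is any map $C$ with

$$
\|C(x)-x\|\le\varphi\|x\|,\qquad \varphi\in[0,1). \tag{2}
$$

If each agent's scalar compressor satisfies (2), so does the stacked map on $\mathbb R^N$.

### D. Objective

The aim is to prove that the algorithm below converges to $(\lambda^\star,p^\star)$ at the rate stated in [1, Theorem 1], for all parameters allowed there.

## III. Distributed Algorithm and Analysis

### A. Compressed Distributed Optimization Algorithm

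Let $\alpha,\beta\in(0,1]$ and $\epsilon>0$, and let $p_k$ have entries $p_i(\lambda_{i,k})$. In the stacked form analyzed in [1, (9), (14)], the algorithm is

$$
\begin{aligned}
\hat\lambda_k&=\hat\lambda_{k-1}+\beta C(\lambda_k-\hat\lambda_{k-1}),&
\lambda_{k+1}&=\lambda_k+\alpha(W^a-I)\hat\lambda_k+\epsilon y_k,\\
\hat y_k&=\hat y_{k-1}+\beta C(y_k-\hat y_{k-1}),&
y_{k+1}&=y_k+\alpha(W^b-I)\hat y_k-(p_{k+1}-p_k).
\end{aligned} \tag{3}
$$

It starts from $y_0=p^d-p_0$. The vectors $\lambda_0$, $\hat\lambda_{-1}$, and $\hat y_{-1}$ may be arbitrary.

### B. Supporting Lemmas

The first lemma collects standard facts about stochastic matrices.

*Lemma 1:* Under Assumption 1, there are probability vectors $\pi,\nu$ with $\pi^TW^a=\pi^T$, $W^b\nu=\nu$, and $\pi^T\nu>0$. For $s\in\{a,b\}$, put $H_s=I-P_s$, where $P_a=\mathbf 1\pi^T$ and $P_b=\nu\mathbf 1^T$. There are norms $\|\cdot\|_s$ and constants $\tau_s\in[0,1)$, $\delta_s\ge1$ such that, for all $x$,

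$$
\|x\|\le\|x\|_s,\qquad \|H_sx\|_s\le\delta_s\|x\|,\qquad \|(W^s-P_s)x\|_s\le\tau_s\|x\|_s. \tag{4}
$$

Every choice satisfying (4) also satisfies

$$
\sqrt N\|\pi\|\le\delta_a,\qquad \sqrt N\|\nu\|\le\delta_b. \tag{5}
$$

*Proof:* See Appendix A. ∎

From now on, fix any norms and constants satisfying (4).

*Remark 1:* The norms of [1] come from an existence statement that lists $\|x\|_s\le\delta_s\|x\|$ in place of the middle condition in (4). Its estimates (25) and (27), however, use that middle condition. The latter follows under the customary normalization $\|H_s\|_s=1$ [7, Lemma 3], [8, Lemma 1], and we read the theorem of [1] with this normalization. Appendix A constructs normalized norms with $\tau_s$ arbitrarily close to $\rho(W^s-P_s)$, as [1] requires. For an unnormalized norm, our results hold with $\delta_s\|H_s\|$ in place of $\delta_s$.

*Lemma 2:* Under Assumption 2, if $0\le h\le1/(N\bar\gamma)$, then for every $x\in\mathbb R$,

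$$
|x-hG(x)-\lambda^\star|=|x-\lambda^\star|-h|G(x)|,\qquad |G(x)|\ge\underline\gamma\min\{|x-\lambda^\star|,r\}. \tag{6}
$$

*Proof:* Write $G(x)=\sum_i(p_i(x)-p_i(\lambda^\star))$. Each term is zero or has the sign of $x-\lambda^\star$, and its size is at most $\bar\gamma|x-\lambda^\star|$. Hence $x-hG(x)$ lies between $x$ and $\lambda^\star$, which gives the identity. The term of the unsaturated unit alone gives the lower bound. ∎

### C. Convergence Analysis

Define

$$
q=1-(1-\varphi)\beta,\qquad \kappa=\frac{\alpha q}{1-q},\qquad \sigma_s=1-\tau_s-4\delta_s\kappa,\qquad K_s=\frac{\delta_s(1+2\kappa)}{\sigma_s}.
$$

Whenever $\sigma_s>0$, we have $K_s\ge\delta_s\ge1$. Both rows of (3) have the form

$$
\hat x_k=\hat x_{k-1}+\beta C(x_k-\hat x_{k-1}),\qquad x_{k+1}=x_k+\alpha(W^s-I)\hat x_k+w_k, \tag{7}
$$

where $w_k$ is an input. For this recursion, let $e_k=\hat x_k-x_k$ and

$$
D_k=\|H_sx_k\|_s+\delta_s\|e_k\|,\qquad U_k=\frac{\|H_sx_k\|_s+2(\alpha+\kappa)\delta_s\|e_k\|}{\sigma_s}.
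$$

*Lemma 3:* If $\sigma_s>0$, then $\alpha D_k\le U_k\le2K_sD_k$, and for any inputs,

$$
\|x_{k+1}-x_k\|\le2\alpha D_k+\|w_k\|, \tag{8}
$$

$$
U_{k+1}\le U_k-\alpha D_k+K_s\|w_k\|. \tag{9}
$$

*Proof:* See Appendix A. ∎

Put $u=N\pi$ and $v=N\nu$, as in [1], and define

$$
\Omega=\frac{\|\pi\|\|\nu\|}{\pi^T\nu}\ge1,\qquad \theta=\frac{\underline\gamma\,\pi^T\nu}{2}\,\epsilon=\frac{\underline\gamma\,u^Tv}{2N^2}\,\epsilon.
$$

*Theorem 1:* Under Assumptions 1 and 2, let $\varphi\in[0,1)$ and $\alpha,\beta\in(0,1]$. Suppose that

$$
\sigma_a>0,\qquad\sigma_b>0,\qquad 0<\epsilon\le\frac{\alpha}{16\,\Omega\,\bar\gamma K_aK_b}. \tag{10}
$$

Then every trajectory of (3) satisfies

$$
\|\lambda_k-\lambda^\star\mathbf 1\|+\|p_k-p^\star\|+\|y_k\|+\|\hat\lambda_k-\lambda_k\|+\|\hat y_k-y_k\|=\mathcal O\big((1-\theta)^k\big),
$$

where the implied constant may depend on the initial state.

*Proof:* See Appendix B. ∎

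For any $\varphi$ and $\beta$, condition (10) is met by taking first $\alpha$ and then $\epsilon$ small enough.

We now restate the hypotheses [1, (21), (31)–(34), (36)]. Let $L_s=\delta_s/(1-\tau_s)$, and let $\zeta\in\mathbb R^5$ be a positive vector with

$$
\zeta_1\ge\frac{2\bar\gamma\sqrt N}{\underline\gamma}\zeta_2+\frac{2N\|u\|}{\underline\gamma u^Tv}\zeta_3,\qquad
\zeta_2\ge4L_a\zeta_4,\qquad
\zeta_3\ge4L_b(\bar\gamma\zeta_2+\bar\gamma\zeta_4+\zeta_5). \tag{11}
$$

With $t=\bar\gamma\|v\|(\zeta_1+\zeta_2/\sqrt N)+\zeta_3$ and $c=\underline\gamma u^Tv/(2N^2)$, set

$$
\begin{aligned}
m_1&=\delta_at+c\zeta_2,& m_3&=qt+c\zeta_4,& m_4&=(1-q)\big[\zeta_4-2\kappa(\zeta_2+\zeta_4)\big],\\
m_2&=\bar\gamma\delta_bt+c\zeta_3,& m_5&=\bar\gamma qt+c\zeta_5,& m_6&=(1-q)\big[\zeta_5-2\kappa(\bar\gamma\zeta_2+\zeta_3+\zeta_5)\big].
\end{aligned}
$$

The conditions on $\alpha\in(0,1]$ and $\epsilon>0$ in [1] are

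$$
m_4\ge0,\quad m_6\ge0,\quad \epsilon\le\min\left\{\frac{(1-\tau_a)\alpha\zeta_2}{2m_1},\frac{(1-\tau_b)\alpha\zeta_3}{2m_2},\frac{m_4}{m_3},\frac{m_6}{m_5}\right\}. \tag{12}
$$

*Corollary 1 (Theorem 1 of [1]):* Under Assumptions 1 and 2, conditions (11) and (12) imply $\sigma_a,\sigma_b>0$ and

$$
\epsilon\le\frac{2\underline\gamma}{N\bar\gamma}\cdot\frac{\alpha}{16\,\Omega\,\bar\gamma K_aK_b}. \tag{13}
$$

Hence (10) holds, and the algorithm converges at the rate $\mathcal O\big((1-\frac{\underline\gamma u^Tv}{2N^2}\epsilon)^k\big)$. The auxiliary matrix $\Pi$ of [1], displayed in Appendix C, satisfies $\rho(\Pi)\le1-\theta$.

*Proof:* See Appendix C. ∎

The excluded case $N=1$ is immediate. There (3) reduces to $\lambda_{k+1}=\lambda_k-\epsilon G(\lambda_k)$, the bound (13) gives $\epsilon\bar\gamma\le1$, and (6) gives the rate.

*Remark 2:* Inequality (22) of [1] asserts that $G$ has slope at least $\underline\gamma$ between any two prices. This is impossible because $G$ is bounded. The bound on $\rho(\Pi)$ therefore does not by itself establish convergence, and our proof does not use it. What remains true is the truncated estimate in (6). It suffices because (10) does not involve $\underline\gamma$ or $r$.

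## IV. Numerical Example

The constants can be evaluated directly for the ten-unit system of [1, Table I], where $\lambda^\star\approx7.39$. Unit 7 is unsaturated for prices between $3.10$ and $16.26$, so $r=4$ is admissible. Above $16.26$, every unit is saturated and $G$ is constant, which illustrates Remark 2. Since $\bar\gamma/\underline\gamma=0.105/0.074$, inequality (13) shows that the bound on $\epsilon$ in (10) is more than seven times any step allowed by (12) with the same $\alpha$, $\beta$, and $\varphi$.

## V. Conclusion

Under Assumptions 1 and 2 and the normalization in Remark 1, the convergence theorem of [1] follows from one dissipation inequality and one scalar identity. The argument covers saturation and allows larger steps. The identity is specific to a scalar price, so problems with several coupled resources would need a substitute for it.

## Appendix A: Proofs of Lemmas 1 and 3

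### A. Proof of Lemma 1

Let $W$ be $W^a$ or $(W^b)^T$, and let $\eta>0$ be a lower bound for column $j$ of $W^n$. Multiplication by $W$ never enlarges the interval spanned by the entries of a vector, and multiplication by $W^n$ shrinks its length by the factor $1-\eta$. Thus $W^k$ converges to a stochastic matrix with identical rows and $j$-th column at least $\eta$. These rows define $\pi^T$ and $\nu^T$, and $\pi^T\nu\ge\pi_j\nu_j>0$.

Drop the index $s$ from the matrices and constants. Since $WP=PW=P$, we have $(W-P)^k=W^k-P\to0$, so $\rho(W-P)<1$. For any $\tau\in(\rho(W-P),1)$, define

$$
\|x\|_s=\|Px\|+\sup_{k\ge0}\tau^{-k}\|W^kHx\|.
$$

This is a norm with $\|x\|\le\|x\|_s$, $\|Hx\|_s\le\|x\|_s$, and $\|(W-P)x\|_s\le\tau\|x\|_s$. Equivalence of norms gives $\delta$ with $\|x\|_s\le\delta\|x\|$, and (4) follows.

Finally, (4) implies $\|H\|\le\delta$. Every projection $P\ne0,I$ on a Euclidean space satisfies $\|P\|=\|I-P\|$ [14]. Since $\|P_a\|=\sqrt N\|\pi\|$ and $\|P_b\|=\sqrt N\|\nu\|$, we obtain (5). ∎

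### B. Proof of Lemma 3

Again drop the index $s$ from the matrices and constants. The bounds on $U_k$ follow from $\alpha,\sigma\le1\le\delta$. We use that $H$ commutes with $W$, that $W-I=(W-I)H$, and that $\|Wz\|_s\le\tau\|z\|_s$ on the range of $H$. In particular,

$$
\|(W-I)\hat x_k\|\le2\|H\hat x_k\|_s\le2D_k,
$$

which proves (8).

Next, $Hx_{k+1}=((1-\alpha)I+\alpha W)Hx_k+\alpha(W-I)He_k+Hw_k$. Therefore

$$
\begin{aligned}
\|Hx_{k+1}\|_s&\le\big(1-\alpha(1-\tau)\big)\|Hx_k\|_s+\alpha(1+\tau)\delta\|e_k\|+\delta\|w_k\|\\
&=\|Hx_k\|_s-\alpha(1-\tau)D_k+2\alpha\delta\|e_k\|+\delta\|w_k\|.
\end{aligned} \tag{14}
$$

With $d=x_{k+1}-\hat x_k=x_{k+1}-x_k-e_k$, we have $e_{k+1}=\beta(C(d)-d)-(1-\beta)d$. By (2) and (8),

$$
\|e_{k+1}\|\le q\|d\|\le\|e_k\|-(1-q)\|e_k\|+q\big(2\alpha D_k+\|w_k\|\big). \tag{15}
$$

Multiply (15) by $2(\alpha+\kappa)\delta=2\alpha\delta/(1-q)$ and add (14). The terms $\pm2\alpha\delta\|e_k\|$ cancel, leaving

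$$
\sigma U_{k+1}\le\sigma U_k-\alpha(1-\tau-4\delta\kappa)D_k+\delta(1+2\kappa)\|w_k\|.
$$

Division by $\sigma$ gives (9). ∎

## Appendix B: Proof of Theorem 1

Write $D^a,U^a$ for the quantities of Lemma 3 in the price channel, and $D^b,U^b$ for those in the mismatch channel. Put

$$
R_k=D_k^b+\bar\gamma K_bD_k^a,\qquad F_k=U_k^b+3\bar\gamma K_bU_k^a,\qquad \Gamma=4\bar\gamma K_aK_b.
$$

Then $\alpha R_k\le F_k\le6K_aK_bR_k$, and (10) reads $4\Omega\Gamma\epsilon\le\alpha$.

*1) Network errors.* The price channel has input $\epsilon y_k$. By (8), the input of the mismatch channel satisfies

$$
\|p_{k+1}-p_k\|\le\bar\gamma\big(2\alpha D_k^a+\epsilon\|y_k\|\big).
$$

Applying (9) to both channels and adding gives

$$
F_{k+1}\le F_k-\alpha R_k+\Gamma\epsilon\|y_k\|. \tag{16}
$$

*2) Average price.* Let $\bar\lambda_k=\pi^T\lambda_k$ and $G_k=G(\bar\lambda_k)$. The update of $y_k$ conserves $\mathbf 1^T(y_k+p_k)=\mathbf 1^Tp^d$. Hence

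$$
y_k+\nu G_k=H_by_k+\nu\sum_i\big(p_i(\bar\lambda_k)-p_i(\lambda_{i,k})\big).
$$

The sum has absolute value at most $\bar\gamma\sqrt N\|H_a\lambda_k\|$, and $\sqrt N\|\nu\|\le K_b$ by (5). Thus

$$
\|y_k+\nu G_k\|\le R_k. \tag{17}
$$

Let $h=\epsilon\pi^T\nu$. By (5) and (10), $hN\bar\gamma\le\epsilon\bar\gamma K_aK_b\le1$. Since $\bar\lambda_{k+1}=\bar\lambda_k+\epsilon\pi^Ty_k$, Lemma 2 and (17) give

$$
|\bar\lambda_{k+1}-\lambda^\star|\le|\bar\lambda_k-\lambda^\star|-h|G_k|+\epsilon\|\pi\|R_k. \tag{18}
$$

*3) Lyapunov inequality.* Define

$$
V_k=|\bar\lambda_k-\lambda^\star|+\omega F_k,\qquad\omega=\frac{\|\pi\|}{2\Omega\Gamma},
$$

so that $\omega\Gamma\epsilon\|\nu\|=h/2$. Insert $\|y_k\|\le\|\nu\||G_k|+R_k$ into (16), multiply by $\omega$, and add (18):

$$
V_{k+1}\le V_k-\frac h2|G_k|-\omega\big(\alpha-(2\Omega+1)\Gamma\epsilon\big)R_k\le V_k-\frac h2|G_k|-\omega\Gamma\epsilon R_k.
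$$

By (6), $\frac h2|G_k|\ge\theta\min\{|\bar\lambda_k-\lambda^\star|,r\}$. Since $\theta\le\bar\gamma\epsilon/2$, we also have $\theta F_k\le\Gamma\epsilon R_k$. Consequently,

$$
V_{k+1}\le V_k-\theta\min\{V_k,r\}. \tag{19}
$$

So $V_k$ falls by at least $\theta r$ per step until it is at most $r$, and contracts by the factor $1-\theta$ afterwards. With $k_0=\lceil V_0/(\theta r)\rceil$,

$$
V_k\le r(1-\theta)^{k-k_0}\qquad(k\ge k_0).
$$

Finally, $R_k\le V_k/(\alpha\omega)$. This bounds $\lambda_k-\bar\lambda_k\mathbf 1$ and both estimation errors by constant multiples of $V_k$. The Lipschitz property of the $p_i(\cdot)$ and (17) then do the same for $p_k-p^\star$ and $y_k$. ∎

## Appendix C: Proof of Corollary 1

*1) Parameter region.* Note that $K_s=L_s(1+2\kappa)/(1-4L_s\kappa)$ and $L_s\ge1$.

From $m_4\ge0$ and $\zeta_2\ge4L_a\zeta_4$ we get $2\kappa(4L_a+1)\le1$, that is, $1+2\kappa\le2(1-4L_a\kappa)$. Hence $\sigma_a>0$ and $K_a\le2L_a$.

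From $m_6\ge0$ we get $\zeta_5\ge2\kappa\zeta_3$, so (11) gives $(1-8L_b\kappa)\zeta_3\ge4L_b\bar\gamma\zeta_2>0$. Hence $\sigma_b>0$. Since $(1+2\kappa)(1-8L_b\kappa)\le1-4L_b\kappa$, it also follows that $\zeta_3\ge4\bar\gamma K_b\zeta_2$.

Using the first inequality in (11),

$$
m_1\ge\delta_a\bar\gamma\|v\|\zeta_1\ge2N\frac{\bar\gamma}{\underline\gamma}\,\delta_a\Omega\,\zeta_3\ge8N\frac{\bar\gamma}{\underline\gamma}\,\delta_a\Omega\,\bar\gamma K_b\zeta_2.
$$

The first bound on $\epsilon$ in (12), together with $K_a\le2L_a$, now gives (13). As $N\ge2$, condition (10) follows.

*2) The auxiliary matrix.* This part repeats the substitution made in [1]. It is included only to cover the whole statement and is not needed for convergence. The matrix is

$$
\Pi=\begin{bmatrix}
1-2\theta&\frac{\bar\gamma u^Tv}{N\sqrt N}\epsilon&\frac{\|u\|}{N}\epsilon&0&0\\
0&1-(1-\tau_a)\alpha&0&2\delta_a\alpha&0\\
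0&2\bar\gamma\delta_b\alpha&1-(1-\tau_b)\alpha&2\bar\gamma\delta_b\alpha&2\delta_b\alpha\\
0&2q\alpha&0&(2\alpha+1)q&0\\
0&2\bar\gamma q\alpha&2q\alpha&0&(2\alpha+1)q
\end{bmatrix}+\epsilon fg^T,
$$

where $f=(0,\delta_a,\bar\gamma\delta_b,q,\bar\gamma q)^T$ and $g=(\bar\gamma\|v\|,\bar\gamma\|v\|/\sqrt N,1,0,0)^T$. It is nonnegative because $\theta\le1/32$. Since $g^T\zeta=t$,

$$
(1-\theta)\zeta-\Pi\zeta=\begin{bmatrix}
\theta\Big(\zeta_1-\frac{2\bar\gamma\sqrt N}{\underline\gamma}\zeta_2-\frac{2N\|u\|}{\underline\gamma u^Tv}\zeta_3\Big)\\
(1-\tau_a)\alpha(\zeta_2-2L_a\zeta_4)-\epsilon m_1\\
(1-\tau_b)\alpha\big(\zeta_3-2L_b(\bar\gamma\zeta_2+\bar\gamma\zeta_4+\zeta_5)\big)-\epsilon m_2\\
m_4-\epsilon m_3\\
m_6-\epsilon m_5
\end{bmatrix}.
$$

Every entry is nonnegative by (11) and (12). Thus $\Pi$ has operator norm at most $1-\theta$ for the norm $\max_i|x_i|/\zeta_i$, and $\rho(\Pi)\le1-\theta$. ∎
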